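# Non-flat ABA Has Complete Extensions in All Minors Exactly When It Is Contrapositive

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-flat assumption-based argumentation (ABA), rules may derive assumptions. Such frameworks can be instantiated as bipolar argumentation frameworks, but Dung's theory does not carry over: the fundamental lemma fails, and there may be no complete extension. Recent work responds by changing the semantics. We keep the original semantics and determine when it can be relied on.

A *minor* of a framework arises by turning some assumptions into facts, leaving some permanently in doubt, and dropping others. We prove that all minors of a finite or infinite framework have a complete extension if and only if the framework obeys two contraposition laws. It suffices to test the minors that retain two of the assumptions. When the laws hold, every minor satisfies a fundamental lemma for strongly admissible sets, and its grounded extension is given by Dung's grounded semantics on an ordinary attack graph.

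We also characterize when the unrestricted fundamental lemma holds in all minors, and show that every framework has a least contrapositive repair. For finitary structural logics with conjunction in which $\neg p$ does not entail $p$, contraposition is necessary for guaranteeing complete extensions. For finite contrapositive frameworks whose facts derive no assumption, grounded acceptance is coNP-complete.

## 1 Introduction

Structured argumentation draws conclusions from a knowledge base by building arguments and resolving the conflicts between them. Much of its theory comes from Dung's abstract argumentation frameworks (AFs) [9]. By his fundamental lemma, an admissible position stays admissible when it takes in something it defends. As a consequence, complete extensions exist, the least of them can be built by iteration, and its members can be justified by disputes.

Assumption-based argumentation (ABA) [4] inherits these results for *flat* frameworks, where no assumption is derivable from the others. Ulbricht, Potyka, Rapberger and Toni [15] gave general ABA frameworks (ABAFs) an abstract counterpart by instantiating them as bipolar AFs (BAFs). They also observed that a BAF with three arguments can lack a complete extension. They left open the study of the existence of extensions, of a version of the fundamental lemma, and of explanations. The existence problem already arises in very ordinary knowledge bases.

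**Example 1.1.** A laboratory assumes that its sensor works ($s$), that it is calibrated ($c$), that a measurement is correct ($m$), and that an external report is reliable ($r$). The first two assumptions imply the third, and the report contradicts it:
$$m\leftarrow s,c \qquad\qquad \overline m\leftarrow r.$$
Nothing attacks $s$, $c$ or $r$, so a complete extension contains all three. It then contains $m$ and attacks $m$. Hence there is none.

Now add $\overline s\leftarrow c,r$ and $\overline c\leftarrow s,r$. The complete extensions become $\{r\}$, $\{r,s\}$ and $\{r,c\}$.

Several new semantics have been proposed to avoid such failures [1, 2, 12]. For the original semantics, existence is known in special classes [4, 11]. To our knowledge, no exact criterion has been given.

In a single framework, existence can be an accident: even for BAFs it encodes satisfiability [15]. We therefore ask for existence that persists when the status of assumptions changes. This is needed, for instance, by agents who share rules but differ on what is settled, a setting that motivates non-flat ABA in [15]. The question has an exact answer: attacks on a derived assumption must pass back to the assumptions that produce it.

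Our contributions are the following.

- We show that all minors of an ABAF have a complete extension iff the ABAF is *contrapositive*. Every failure is witnessed by one of two obstructions on two assumptions (Theorem 4.1).
- We prove a fundamental lemma for what we call *absorbing* sets of contrapositive ABAFs. In all their minors, it reduces grounded reasoning to a Dung AF.
- We characterize when the unrestricted fundamental lemma holds in all minors. In contrast, minors of bounded order do not determine whether preferred extensions are complete in all minors.
- We show that every ABAF has a least contrapositive repair. Within a broad class of propositional logics, we determine those that guarantee complete extensions.
- We analyse the complexity of recognizing finite contrapositive ABAFs and of grounded reasoning in them.

All proofs are in the appendix.

## 2 Background

**Abstract Argumentation.** An AF is a directed graph whose nodes are arguments and whose edges are attacks. A set $E$ defends $x$ if it attacks all attackers of $x$. The grounded extension is the least fixed point of the map sending $E$ to the arguments it defends [9]. A BAF is a finite AF with a second relation, called support.

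**Assumption-based Argumentation.** An ABAF $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ consists of sentences $\mathcal L$, rules $p_0\leftarrow p_1,\dots,p_n$ with $n\ge0$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. Rule bodies are finite, but $\mathcal L$, $\mathcal R$ and $\mathcal A$ may be infinite. We write $X+a$ for $X\cup\{a\}$.

For $X\subseteq\mathcal A$, let $Th(X)$ be the least superset of $X$ closed under the rules, and let $cl(X)=Th(X)\cap\mathcal A$. The set $X$ is *closed* if $X=cl(X)$. It *attacks* $a$ if $\overline a\in Th(X)$, and it attacks a set if it attacks a member. It is *conflict-free* if it does not attack itself. Note that $X$ and $cl(X)$ attack the same assumptions. Every derivation uses only finitely many members of $X$, a property we call *finitarity*. The ABAF is *flat* if all sets of assumptions are closed.

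We say that $T$ *survives* $S$ if $T$ is closed and $S$ does not attack $T$. Then $S$ *defends* $a$ iff no set surviving $S$ attacks $a$. Let $\Gamma(S)$ be the set of assumptions defended by $S$. The operator $\Gamma$ is monotone.

**Definition 2.1.** A closed, conflict-free set $S\subseteq\mathcal A$ is

- *admissible* if $S\subseteq\Gamma(S)$;
- *complete* if $S=\Gamma(S)$;
- *preferred* if it is a maximal admissible set;
- *stable* if it attacks all members of $\mathcal A\setminus S$;
- *strongly admissible* if it can be well-ordered so that each member is defended by the set of its predecessors.

The *grounded* extension is the intersection of the complete ones, or $\emptyset$ if there are none.

For finite ABAFs, our strong admissibility agrees with that of [1, Proposition 5.4]. A stable set $S$ is complete: each of its attackers has a member outside $S$, and each assumption outside $S$ is attacked by the surviving set $S$.

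**Instantiation.** An argument $x$ is a derivation of a sentence from a finite set $asms(x)$ of assumptions. In the instantiated BAF of [15], $x$ attacks $y$ if it concludes the contrary of a member of $asms(y)$, and $y$ supports the trivial argument $\{d\}\vdash d$ for each $d\in cl(asms(y))$.

Let $G_D$ be the AF on the same arguments in which $x$ attacks $y$ iff $x$ concludes $\overline d$ for some $d\in cl(asms(y))$. Its edges are the direct and the *mediated* attacks [3] of that BAF.

Conversely, we regard a BAF as an ABAF whose assumptions are its arguments, with fresh contraries. It has a rule $b\leftarrow a$ for each support $(a,b)$ and a rule $\overline b\leftarrow a$ for each attack $(a,b)$. Closed sets and the attacks they make are unchanged, so the admissible and complete sets are those defined in [15].

## 3 Minors and Contrapositive ABAFs

We allow each assumption to be given one of four statuses. It can become a fact, remain an assumption, be dropped, or be left *in doubt*. A sentence in doubt is available to opponents, but the reason for it can be neither accepted nor defeated. This is the situation when it rests on an undecided argument from elsewhere.

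**Definition 3.1.** Let $F,U,B\subseteq\mathcal A$ be pairwise disjoint with $B\cap cl(F)=\emptyset$. The *minor* $D[F,U,B]$ has assumptions $B\cup\{u,w\}$, where $u,w$ are fresh sentences, and rules
$$\mathcal R\ \cup\ \{f\leftarrow{}\mid f\in F\}\ \cup\ \{x\leftarrow u\mid x\in U\}.$$
Contraries on $B$ are as in $D$, and $\overline u=\overline w=w$. The *order* of the minor is $|B|$.

The self-attacker $w$ serves only to keep $u$ undecided. Former assumptions outside $B$ remain in the language as ordinary sentences. For $T\subseteq B\cup\{u,w\}$, put
$$\widehat T=\begin{cases}F\cup(T\cap B)\cup U&\text{if }u\in T,\\ F\cup(T\cap B)&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** In $D[F,U,B]$, a set $T$ derives (attacks) $b\in B$ iff $\widehat T$ derives (attacks) $b$ in $D$. The empty set is closed, and no conflict-free set defends $u$ or $w$.

In particular, if $\emptyset$ is closed in $D$, then $D[\emptyset,\emptyset,\mathcal A]$ has the same admissible and complete sets as $D$.

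We now state the two laws.

**Definition 3.3.** A *support step* is a triple $(X,a,d)$, with $X\subseteq\mathcal A$ and distinct $a,d\in\mathcal A$, such that $d\in cl(X+a)\setminus cl(X)$. An ABAF is *contrapositive* if every support step satisfies:

- **(C1)** If $X$ attacks $d$, then $X$ attacks $a$.
- **(C2)** If $Y\supseteq X+a$ attacks $d$, then $Y$ attacks $a$.

By (C1), a position that rejects $d$ also rejects any assumption that would commit it to $d$. By (C2), a position that attacks one of its own conclusions also attacks the assumptions responsible for it.

Flat ABAFs have no support steps, so they are contrapositive. In Example 1.1, the step $(\{c,r\},s,m)$ violates (C1). After the two rules are added, both laws hold.

For BAFs the laws reduce to a condition on the graph.

**Proposition 3.4.** A BAF is contrapositive iff the following holds whenever an argument $x$ attacks some $d\in cl(a)\setminus\{a\}$. If $d\notin cl(x)$, then $a$ has an attacker in $cl(x)$. Otherwise, $a$ has an attacker in $cl(x)\cup cl(a)$.

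Thus every BAF whose mediated attacks are also direct attacks is contrapositive.

## 4 Existence of Complete Extensions

This section establishes our main result.

**Theorem 4.1.** For every ABAF $D$, finite or infinite, the following are equivalent.

1. $D$ is contrapositive.
2. Every minor of order two has a complete extension.
3. Every minor has a complete extension.
4. In every minor, the least fixed point of $\Gamma$ is complete, and hence is the grounded extension.
5. In every minor, if $S$ is strongly admissible and defends $a$, then $cl(S+a)$ is strongly admissible.
6. For every minor $D'$, the assumptions used in the grounded extension of the AF $G_{D'}$ form a complete extension of $D'$.

So once complete extensions are required to exist in all minors, the grounded part of Dung's theory follows.

### 4.1 From Existence to Contraposition

Each law excludes one obstruction.

**Proposition 4.2.** If $D$ is not contrapositive, it has a minor $D[F,U,\{a,d\}]$ in which $\{a\}$ derives $d\ne a$ and one of the following holds:

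- **(O1)** $U=\emptyset$, and $\emptyset$ attacks $d$ but not $a$.
- **(O2)** Some set attacks $d$, and no set attacks $a$.

A minor of either kind has no complete extension.

In both cases $a$ must be accepted although its consequence $d$ cannot be. The three-argument example of [15] yields (O1) when its attacker is made a fact.

The bound of two in Theorem 4.1 depends on allowing doubt. Without doubt, there are minimal obstructions of unbounded order.

**Proposition 4.3.** For each odd $n\ge3$ there is an ABAF with $n+4$ assumptions that has no complete extension, although every minor $D[F,\emptyset,B]$ with $B\neq\mathcal A$ has one.

### 4.2 From Contraposition to Existence

The usual argument from contraposition does not work here. Suppose $S$ defends the premises of a rule and a closed set $T$ attacks its conclusion. Contraposition lets $T$, together with the other premises, attack one premise. So $S$ attacks the closure of this union. But the assumption it attacks may be a *joint* consequence of $T$ and the premises, which leaves $T$ itself unanswered. Theorem 5.2 shows that this does happen.

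We therefore work with a stronger invariant than admissibility.

**Definition 4.4.** An admissible set $S$ is *absorbing* if $cl(S\cup T)$ survives $S$ whenever $T$ does.

An opponent thus does not become vulnerable by granting the claims of $S$. In a flat ABAF, every admissible set is absorbing.

Call an ABAF *nearly contrapositive* if (C1) and (C2) hold for all support steps $(X,a,d)$ in which $a$ is defended by some conflict-free set. This exempts the auxiliary assumption $u$. All minors of a contrapositive ABAF are nearly contrapositive (Lemma B.1).

**Theorem 4.5 (Fundamental lemma).** Let $D$ be nearly contrapositive, let $S$ be absorbing, and let $S\subseteq Z\subseteq\Gamma(S)$. Then $cl(Z)\subseteq\Gamma(S)$, and $cl(Z)$ is absorbing. In particular, $\Gamma(S)$ is closed and absorbing.

**Corollary 4.6.** In a nearly contrapositive ABAF, iterating $\Gamma$ from an absorbing set $S$, with unions at limit stages, produces only absorbing sets. It ends in the least complete extension containing $S$. If $cl(\emptyset)$ is admissible, for instance if it is empty, there is a least complete extension.

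This iteration can be carried out in an ordinary AF.

**Proposition 4.7.** Let $D$ be nearly contrapositive with $\emptyset$ closed, and let $S$ be its grounded extension. Then the grounded extension of $G_D$ is $\{x\mid asms(x)\subseteq S\}$.

If such a $D$ is finite, then $G_D$ becomes finite once we identify arguments with equal assumptions and conclusion. The standard grounded dispute game [13] is then sound and complete for $D$. This gives argumentative explanations of grounded acceptance.

## 5 Contraposition and Admissible Semantics

Besides existence, Berthold, Blümel and Rapberger [1] list further desiderata that fail in non-flat ABA. Two of them are:

- **(F)** If $S$ is admissible and defends $a$, then $S+a$ is admissible.
- **(P)** Every preferred extension is complete.

Property (F) is also determined by minors of order two.

**Theorem 5.1.** For every ABAF $D$, the following are equivalent.

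1. Every minor satisfies (F).
2. Every minor of order two satisfies (F).
3. Every support step $(X,a,d)$ satisfies (C1) and **(C3)**: $X+a$ attacks $a$.

If these conditions hold and $\emptyset$ is closed, then every conflict-free set of $D$ is closed.

Requiring the literal fundamental lemma in all minors therefore excludes every conflict-free use of support. This is why Theorem 4.5 takes closures.

The restriction to absorbing sets is needed as well, and (P) has no test of bounded order.

**Theorem 5.2.** For each $k\ge2$ there is a finite contrapositive ABAF such that all its minors of order less than $k$ satisfy (P), while some minor has an admissible set contained in no complete extension. That minor violates (P).

## 6 Repairs and Base Logics

Theorem 4.1 tells us which attacks have to be added to an ABAF to guarantee complete extensions in all its minors.

**Definition 6.1.** A *repair* of $D$ is a contrapositive ABAF with the same assumptions and the same closure operator, in which each set attacks at least what it attacks in $D$. A repair is *least* if its attacks occur in every repair.

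**Theorem 6.2.** Let $D$ be an ABAF.

1. $D$ has a least repair $D^*$.
2. $D^*$ has the same closed conflict-free sets as $D$, and stable extensions of $D$ are stable in $D^*$. If $\emptyset$ is closed, then $D^*$ has a least complete extension, and every stable extension of $D$ contains it.
3. If $D$ is finite, a repair with the properties in item 2, not necessarily least, can be computed in polynomial time.

When $\emptyset$ is closed, the grounded extension of $D^*$ is thus a canonical skeptical position for $D$. It is closed and conflict-free in $D$, and it is the usual grounded extension if $D$ is already contrapositive. The two rules added in Example 1.1 give the least repair. As that example shows, a repair may create new stable extensions.

We next consider frameworks whose rules come from a logic. A *base logic* is a finitary Tarskian consequence relation $\vdash$ on a propositional language with infinitely many atoms. We require that it is closed under substitution and has connectives $\wedge$ and $\neg$ with
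$$p,q\vdash p\wedge q,\qquad p\wedge q\vdash p,\qquad p\wedge q\vdash q,\qquad \neg p\nvdash p.$$
Nothing else is assumed about negation.

An ABAF *over* $\vdash$ is given by a set $F$ of facts and a set $B$ of assumptions, none of which follows from $F$. Its rules are the facts and all valid finite inferences. The contrary of $\varphi$ is $\neg\varphi$.

**Theorem 6.3.** For a base logic $\vdash$, the following are equivalent.

1. Every ABAF over $\vdash$ has a complete extension.
2. Every ABAF over $\vdash$ with finitely many facts and two assumptions has one.
3. For all $\Delta,\varphi,\psi$: if $\Delta,\varphi\vdash\psi$, then $\Delta,\neg\psi\vdash\neg\varphi$.

In that case every ABAF over $\vdash$ has a least complete extension, and its non-empty preferred extensions are stable.

This statement does not involve doubt. Classical, intuitionistic and minimal logic satisfy item 3. Priest's LP and first-degree entailment do not, since $q,\neg q\nvdash\neg p$. Nor do the three-valued logics of Kleene (strong) and Łukasiewicz, where $p\wedge\neg p\vdash q$ but $\neg q\nvdash\neg(p\wedge\neg p)$.

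The theorem limits what the choice of a base logic can achieve. Either some framework with two assumptions has no complete extension, or preferred and stable semantics always agree on non-empty sets.

## 7 Computational Complexity

We now consider finite frameworks with explicitly listed rules. *Grounded acceptance* asks whether a given assumption is in the grounded extension. When complete extensions exist, this is also skeptical acceptance under complete semantics.

**Theorem 7.1.**

1. Deciding whether an ABAF is contrapositive is coNP-complete.
2. For contrapositive ABAFs with $\emptyset$ closed, grounded acceptance is coNP-complete.
3. For BAFs, both problems are in P.

The table compares these results with the general bounds reported in [15], which draws on [6] for ABAFs.

| Grounded acceptance | General | Contrapositive, $\emptyset$ closed |
|---|---|---|
| ABAFs | $\mathrm{DP}_2$-complete | coNP-complete |
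| BAFs | DP-complete | in P |

## 8 Discussion and Related Work

Contraposition is a familiar *sufficient* condition for good behaviour. Caminada and Amgoud [5] use transposition of strict rules to obtain rationality postulates. Dung and Thang [10] use a self-contradiction axiom, of which (C2) is a relative. Čyras and Toni [7] obtain the fundamental lemma for flat ABA with preferences from weak contraposition. In those results a defender cannot answer an attacker by attacking a further assumption that it merely implies, so the difficulty addressed by Definition 4.4 does not arise.

The closest work on non-flat frameworks is that of Heyninck and Arieli [11]. For explosive, contrapositive logics, they show that preferred and stable extensions coincide and correspond to maximal consistent sets. The claim about preferred extensions in Theorem 6.3 is a variant of their result, and our use of maximal sets follows the Lindenbaum-style reasoning used there and for normal frameworks in [4]. The necessity of contraposition is the new part of that theorem. Theorem 4.1 needs neither negation nor explosion, and so covers flat frameworks too.

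The six-valued semantics of [12] and the semantics based on $\Gamma$-closure [1, 2] address the failures of non-flat ABA by revising its definitions. We identify the frameworks whose minors need no such revision for existence, and we repair the others by adding attacks. The reduct of [1] adds self-attacks to the supporters of a defeated assumption, which is close in spirit to (C2).

For binary support, passing attacks backwards is the idea behind mediated attacks [3]. The link between these attacks and defense against closed sets is noted in [15]. Our laws give the form that the idea must take for joint support. Dispute procedures for flat ABA go back to [8].

## 9 Conclusion

We showed that two contraposition laws characterize the ABAFs all of whose minors have complete extensions. The same laws characterize the validity, in all minors, of the fixed-point construction of the grounded extension and of the fundamental lemma for strongly admissible sets. They also lead to a least repair and to a classification of base logics.

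The characterization concerns all minors together. An individual ABAF can have complete extensions without being contrapositive. Two questions remain open. The first is to describe the ABAFs whose minors all satisfy (P), for which Theorem 5.2 excludes a test of bounded order. The second is the complexity of reasoning in the least repair, which our construction may describe with exponentially many rules.

## A Proof Details of Section 3

**Proof of Lemma 3.2.** Let $D'=D[F,U,B]$. Neither $u$ nor $w$ heads a rule, and the only rules that mention them are $x\leftarrow u$ for $x\in U$. Hence
$$Th_{D'}(T)=Th_D(\widehat T)\cup(T\cap\{u,w\}).$$
This proves the first claim. Since $B\cap cl(F)=\emptyset$, both $\emptyset$ and $\{w\}$ are closed. A set attacks $u$ or $w$ iff it contains $w$. A conflict-free set omits $w$, so $\{w\}$ survives it, and $\{w\}$ attacks both $u$ and $w$. ∎

**Proof of Proposition 3.4.** In a BAF, $(X,a,d)$ is a support step iff $d\in cl(a)\setminus\{a\}$ and $d\notin cl(X)$. For necessity, apply (C1) with $X=\{x\}$ in the first case. In the second, apply (C2) with $X=\emptyset$ and $Y=\{x,a\}$.

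Conversely, let $(X,a,d)$ be a support step. If $X$ attacks $d$, then some $x\in cl(X)$ attacks $d$. As $d\notin cl(x)$, the argument $a$ has an attacker in $cl(x)\subseteq cl(X)$. If $Y\supseteq X+a$ attacks $d$ through $x\in cl(Y)$, then $a$ has an attacker in $cl(x)\cup cl(a)\subseteq cl(Y)$. ∎

## B Proof Details of Section 4

We first prove four auxiliary lemmas. A law holds *at* $a$ if it holds for all support steps of the form $(X,a,d)$.

**Lemma B.1.** If $D$ satisfies one of (C1), (C2) and (C3), then $D[F,U,B]$ satisfies that law at every $a\in B$. In particular, minors of contrapositive ABAFs are nearly contrapositive.

*Proof.* Let $(X,a,d)$ be a support step of the minor with $a\in B$. Since $u$ and $w$ head no rule, $d\in B$. We have $\widehat{X+a}=\widehat X+a$, so $(\widehat X,a,d)$ is a support step of $D$. Also, $Y\supseteq X+a$ implies $\widehat Y\supseteq\widehat X+a$. Both claims now follow from Lemma 3.2. ∎

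**Lemma B.2.** Let $T$ be closed and $d\in cl(T\cup Z)\setminus(T\cup Z)$. Then there is a support step $(X,a,d)$ with $a\in Z$ and $X\subseteq T\cup Z$.

*Proof.* By finitarity, there is a minimal finite $Z_0\subseteq Z$ with $d\in cl(T\cup Z_0)$. It is non-empty because $T$ is closed. Take $a\in Z_0$ and $X=T\cup(Z_0\setminus\{a\})$. ∎

**Lemma B.3.** Every set surviving $S$ is contained in a maximal one. If $M$ is maximal among the sets surviving $S$ and $S\subseteq M$, then $M$ attacks every $a\notin M$ at which (C1) holds.

*Proof.* By finitarity, the union of a non-empty chain of surviving sets is closed, and so survives $S$. Zorn's lemma gives the first claim.

For the second, maximality implies that $S$ attacks some $d\in cl(M+a)$. Then $d\notin M$, and $M$ attacks $d$ since $S\subseteq M$. If $d=a$ we are done. Otherwise apply (C1) to $(M,a,d)$. ∎

**Lemma B.4.** Let $T$ be closed and $T\cup Z\subseteq M$. Suppose (C2) holds at all members of $Z$, and $M$ does not attack $Z$. Then every $d\in cl(T\cup Z)$ attacked by $M$ lies in $T$.

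*Proof.* Such a $d$ is not in $Z$. If also $d\notin T$, Lemma B.2 gives a support step $(X,a,d)$ with $a\in Z$ and $X+a\subseteq M$. By (C2), $M$ attacks $a$, a contradiction. ∎

**Proof of Theorem 4.5.** The conflict-free set $S$ defends all members of $Z$, so both laws hold at them.

*Claim.* Every $T$ surviving $S$ is contained in a closed set $M$ that contains $cl(Z)$ and does not attack $cl(Z)$.

Since $S$ is absorbing, $cl(S\cup T)$ survives $S$. Extend it to a maximal surviving set $M$. As $Z\subseteq\Gamma(S)$, the set $M$ does not attack $Z$. Lemma B.3 then gives $Z\subseteq M$, and so $cl(Z)\subseteq M$.

Now apply Lemma B.4 with the closed set $S$ in place of $T$. It shows that any member of $cl(Z)=cl(S\cup Z)$ attacked by $M$ lies in $S$. But $S\subseteq Z$, so there is no such member. This proves the claim.

(defense) By the claim, no set surviving $S$ attacks $cl(Z)$. Hence $cl(Z)\subseteq\Gamma(S)\subseteq\Gamma(cl(Z))$.

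(conflict-free) The set $S$ survives itself. The claim for $T=S$ gives a superset of $cl(Z)$ that does not attack $cl(Z)$. So $cl(Z)$ is conflict-free, and thus admissible.

(absorbing) Let $T$ survive $cl(Z)$. Then $T$ survives $S$, and we take $M$ from the claim. Suppose $cl(Z)$ attacks some $d\in cl(T\cup cl(Z))=cl(T\cup Z)$. Then $M$ attacks $d$, so $d\in T$ by Lemma B.4. This contradicts the choice of $T$.

The last statement of the theorem is the case $Z=\Gamma(S)$. ∎

**Proof of Corollary 4.6.** We first show that the union $V$ of a non-empty chain of absorbing sets is absorbing. It is closed and conflict-free by finitarity, and it defends itself by monotonicity of $\Gamma$. Suppose $T$ survives $V$ and $V$ attacks $d\in cl(V\cup T)$. By finitarity, a single member $V'$ of the chain attacks $d$ and satisfies $d\in cl(V'\cup T)$. As $T$ survives $V'$, this contradicts that $V'$ is absorbing.

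Together with Theorem 4.5, this shows that the iterates form an increasing sequence of absorbing sets. They stabilize at an admissible fixed point of $\Gamma$, that is, at a complete extension. By monotonicity and induction, each iterate is contained in every fixed point that contains $S$.

Finally, every closed set contains $cl(\emptyset)$. So $cl(\emptyset)$ lies in all complete extensions, and it is absorbing if it is admissible. ∎

**Proof of Proposition 4.7.** For $V\subseteq\mathcal A$, let $E(V)=\{x\mid asms(x)\subseteq V\}$. In $G_D$, the set $E(V)$ attacks $y$ iff $V$ attacks $cl(asms(y))$.

A closed set attacks $b$ iff it contains $cl(asms(y))$ for some argument $y$ concluding $\overline b$. So $V$ defends $b$ iff $E(V)$ attacks all arguments concluding $\overline b$. It follows that $E(V)$ defends $x$ iff $cl(asms(x))\subseteq\Gamma(V)$. If $V$ is absorbing, then $\Gamma(V)$ is closed, and the set of arguments defended by $E(V)$ is exactly $E(\Gamma(V))$.

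Let $(S_\alpha)$ be the iteration of $\Gamma$ from $\emptyset$. By Corollary 4.6 its members are absorbing and it ends in $S$. Hence $E(S)$ is a fixed point of the defense operator of $G_D$.

The arguments in $E(\emptyset)$ are unattacked because $\emptyset$ is closed, so they lie in every fixed point. By induction, so do the arguments in each $E(S_\alpha)$. At limit stages this uses that $asms(x)$ is finite. Thus $E(S)$ is the least fixed point. ∎

**Proof of Proposition 4.2.** Let $(X,a,d)$ be a support step that violates a law. Neither $a$ nor $d$ is in $cl(X)$.

If (C1) fails, then $D[X,\emptyset,\{a,d\}]$ satisfies (O1).

If (C2) fails for $Y$, take $D[X,\,Y\setminus(X\cup\{a,d\}),\,\{a,d\}]$. Every set $T$ of its assumptions has $\widehat T\subseteq cl(Y)$, so no set attacks $a$. For $T=\{a,d,u\}$ we have $\widehat T\supseteq Y$, so this set attacks $d$. Thus (O2) holds.

Under (O1), a set $T$ surviving $\emptyset$ omits $d$. Being closed, it also omits $a$. So $\widehat T=F$, and $T$ does not attack $a$. Hence $a\in\Gamma(\emptyset)$. A complete extension would contain $a$ and $d$, and would attack $d$.

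Under (O2), a complete extension would contain $a$ and therefore equal $\{a,d\}$. The closed set $\{a,d,u\}$ attacks $d$, since some set does and $w$ plays no part in attacks on $d$. If $\{a,d\}$ is conflict-free, it attacks no member of $\{a,d,u\}$. So it does not defend $d$. ∎

**Proof of Theorem 4.1.** Assume item 1. Every minor is nearly contrapositive and has $\emptyset$ closed. Corollary 4.6 gives item 4. Proposition 4.7 gives item 6, since each assumption has its trivial argument. Each of items 4 and 6 implies item 3, which implies item 2. Item 2 implies item 1 by Proposition 4.2.

(1 ⇒ 5) Let $(s_\beta)_{\beta<\lambda}$ be a well-ordering that witnesses strong admissibility of $S$. Put $S_\beta=cl(\{s_\gamma\mid\gamma<\beta\})$. The set $S_0=\emptyset$ is absorbing. Since $S_\beta$ defends $s_\beta$, Theorem 4.5 handles successor stages. At a limit stage, $S_\beta$ is the union of the earlier sets, which is absorbing by the proof of Corollary 4.6. So $S=S_\lambda$ is absorbing.

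By Theorem 4.5, $cl(S+a)$ is admissible and all its members are defended by $S$. Append its new members to the well-ordering.

(5 ⇒ 2) In a minor of order two, $\emptyset$ is strongly admissible. A maximal strongly admissible set therefore exists, and by item 5 it is complete. ∎

**Proof of Proposition 4.3.** The assumptions are $a,d,h_1,h_2$ and the members of $V=\{v_i\mid i\in\mathbb Z_n\}$. Contraries are fresh. For all $i$ and $j$, take the rules
$$\overline{v_{i+1}}\leftarrow v_i,\qquad \overline{h_j}\leftarrow v_i,\qquad \overline{h_1}\leftarrow h_2,\qquad \overline{h_2}\leftarrow h_1,$$
$$\overline d\leftarrow h_1,h_2,\qquad d\leftarrow a,\qquad d\leftarrow h_j.$$

An admissible set containing $v_i$ must contain $v_{i-2}$. As $n$ is odd, it would contain all of $V$, which is impossible. So an admissible set contains no $v_i$. It then cannot defend any $h_j$, and hence cannot defend $d$. Being closed, it omits the unattacked assumption $a$. Thus no complete extension exists.

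Now consider $D[F,\emptyset,B]$ with $B\ne\mathcal A$. If $d\notin B$, this minor is flat. If $d\in B$, then $F\subseteq V$. If in addition some $h_j\notin B$, nothing attacks $d$, so the minor is contrapositive. In both cases Corollary 4.6 applies.

It remains to treat $d,h_1,h_2\in B$. If $V\subseteq B$, then $F=\emptyset$ and $a\notin B$, and $\emptyset$ is complete. Otherwise the attacks within $B\cap V$ are acyclic. So there is a set $W$ consisting of exactly the members of $B\cap V$ that $F\cup W$ does not attack. Take $W\cup(B\cap\{a,d\})$, and add $h_1$ if $F\cup W=\emptyset$. The result is closed and conflict-free, and it attacks all other members of $B$. As $U=\emptyset$, it is complete. ∎

## C Proof Details of Section 5

**Proof of Theorem 5.1.** Item 1 clearly implies item 2.

(2 ⇒ 3) In a minor of order two satisfying (F), a maximal admissible set exists and is complete. So (C1) holds by Theorem 4.1. Suppose $(X,a,d)$ violates (C3). Then $a$ is unattacked in $D[X,\emptyset,\{a,d\}]$, so the admissible set $\emptyset$ defends it. But $\{a\}$ is not closed, which contradicts (F).

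(3 ⇒ 1) Let $S$ be admissible in a minor and defend $a$. Then $a\in B$, so (C1) and (C3) hold at $a$ by Lemma B.1. Since $S$ survives itself, it does not attack $a$.

Let $W=cl(S+a)$. For each $d\in W\setminus(S+a)$, the triple $(S,a,d)$ is a support step. By (C1), $S$ attacks no such $d$. Hence $W$ survives $S$, and so $W$ attacks no member of $S+a$. By (C3), no such $d$ exists. Thus $S+a$ is closed and conflict-free, and it defends itself.

For the last claim, suppose $\emptyset$ is closed and $Z$ is not. Lemma B.2 with $T=\emptyset$ gives a support step $(X,a,d)$ with $X+a\subseteq Z$. By (C3), $Z$ attacks itself. ∎

**Proof of Theorem 5.2.** Let $\Sigma=\{s_1,\dots,s_k\}$. The ABAF $D$ has assumptions $\Sigma\cup\{a,c,d,t\}$ and fresh contraries. For all $i$, it has the rules
$$c\leftarrow\Sigma,a\qquad d\leftarrow t,s_i\qquad \overline c\leftarrow t\qquad \overline d\leftarrow\Sigma$$
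$$\overline a\leftarrow t,\Sigma\qquad \overline{s_i}\leftarrow t,a,\Sigma\setminus\{s_i\}\qquad \overline t\leftarrow\Sigma\qquad \overline{s_i}\leftarrow t,\Sigma.$$

(contrapositive) Let $(X,x,e)$ be a support step, and let $Y\supseteq X$ attack $e$. We show that $Y$ attacks $x$, which gives both laws.

If $e=c$, then $x\in\Sigma+a$, the set $X$ contains the other members of $\Sigma+a$, and $t\in Y$. One of the first two rules in the second row applies. If $e=d$, then $\Sigma\subseteq Y$, and either $x=t$, or $x\in\Sigma$ and $t\in X$. One of the last two rules applies.

(a failing minor) Consider $D[\emptyset,\{t\},\Sigma\cup\{a,c,d\}]$. The set $\Sigma$ is closed and conflict-free, and it attacks $d$. Since $k\ge2$, a closed set attacking $\Sigma+a$ contains $u$ and some $s_j$, and therefore contains $d$. So $\Sigma$ is admissible and defends $a$.

A complete extension containing $\Sigma$ would contain $a$ and $c$. But the closed set $\{u\}$ attacks $c$ and survives every conflict-free set. So there is no such extension. As the minor is finite, $\Sigma$ lies in a preferred extension, and (P) fails.

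(small minors) Let $|B|<k$, and let $S$ be admissible in $D[F,U,B]$. It suffices to show that $S$ is absorbing. Indeed, $\Gamma(S)$ is then an admissible superset of $S$ by Theorem 4.5, so $S$ is complete if it is preferred.

Let $T$ survive $S$, and let $M\supseteq T$ be a maximal surviving set. We show $S\subseteq M$, which implies that $cl(S\cup T)$ survives $S$.

Otherwise choose $x\in S\setminus M$, taking $x=t$ if possible. By maximality, $S$ attacks some $e\in cl(M+x)\setminus M$. Here $e\ne x$ because $S$ is conflict-free. So $(\widehat M,x,e)$ is a support step of $D$, and there are two cases.

- Suppose $e=d$. Since $S$ attacks $d$, we have $\Sigma\subseteq F\cup S$. As $|S|<k$, some $s_j$ lies in $F\subseteq\widehat M$. Since $d\notin cl(\widehat M)$, it follows that $t\notin\widehat M$, and so $x=t$. But then $S$ attacks its own member $t$.
- Suppose $e=c$. Then $x\ne t$, so $t\notin S\setminus M$ by the choice of $x$. Since $S$ attacks $c$, we have $t\in F\cup S$. Hence $t\in\widehat M$, and $M$ attacks $c$. By (C1), $M$ attacks $x$, although $S$ defends $x$.

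Both cases are contradictory. ∎

## D Proof Details of Section 6

**Proof of Theorem 6.2.** We first construct one repair $D^\circ$. Consider the graph with an edge from each body sentence of a rule to its head. Write $a\preceq e$ if there is a path, possibly of length zero, from $a$ to $e$. Every support step $(X,a,d)$ has $a\preceq d$, because a derivation of $d$ from $X+a$ must use $a$.

For each $a\in\mathcal A$, add a fresh copy $\{p^a\mid p\in\mathcal L\}$ of the language, with a copy of all rules. Replace the contrary of $a$ by a fresh sentence $a^\circ$, and add
$$a^a\leftarrow{},\qquad b^a\leftarrow b\quad(b\in\mathcal A),\qquad a^\circ\leftarrow\overline e,\,e^a\quad(e\in\mathcal A,\ a\preceq e).$$
Here $\overline e$ denotes the old contrary. Derivability of old sentences is unchanged, and $Y$ derives $e^a$ iff $e\in cl(Y+a)$. Hence:

> $Y$ attacks $a$ in $D^\circ$ iff $Y$ attacks, in $D$, some $e\in cl(Y+a)$ with $a\preceq e$.

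Taking $e=a$ shows that the old attacks persist. Let $(X,a,d)$ be a support step, and let $Y\supseteq X$ attack $d$ in $D^\circ$ through $e$. Then $e\in cl(Y+d)\subseteq cl(Y+a)$ and $a\preceq d\preceq e$. So $Y$ attacks $a$. This proves both laws, and $D^\circ$ is a repair.

If $S$ is closed and $a\in S$, then $cl(S+a)=S$. So a closed set that is conflict-free in $D$ remains so in $D^\circ$.

(item 1) Obtain $D^*$ from $D$ by giving each $a$ a fresh contrary $a^*$. Add the rule $a^*\leftarrow X$ for every finite $X\subseteq\mathcal A$ that attacks $a$ in all repairs. The closure operator is unchanged. Every attack of $D^*$ occurs in all repairs, and for finite attacking sets the converse holds too. By finitarity, $D^*$ has all attacks of $D$.

Let $(X,a,d)$ be a support step such that $X$ attacks $d$ in $D^*$. Choose a finite $X_0\subseteq X$ that attacks $d$ in $D^*$ and has $d\in cl(X_0+a)$. Then $(X_0,a,d)$ is a support step. In every repair, $X_0$ attacks $d$ and hence $a$. So $X_0$ attacks $a$ in $D^*$, which proves (C1).

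For (C2), let $(X,a,d)$ be a support step and let $Y\supseteq X+a$ attack $d$ in $D^*$. Choose a finite $X_0\subseteq X$ with $d\in cl(X_0+a)$. Choose a finite $Y_0$ with $X_0+a\subseteq Y_0\subseteq Y$ that attacks $d$ in $D^*$. Then $Y_0$ attacks $a$ in every repair, and so in $D^*$. Thus $D^*$ is a least repair.

(items 2 and 3) The attacks of $D^*$ lie between those of $D$ and those of $D^\circ$. So all three have the same closed conflict-free sets. A stable extension of $D$ is therefore stable, and hence complete, in both repairs. If $\emptyset$ is closed, both repairs have a least complete extension by Corollary 4.6. For finite $D$, the construction of $D^\circ$ takes polynomial time. ∎

**Proof of Theorem 6.3.** Item 1 clearly implies item 2.

(2 ⇒ 3) We first show, for finite $\Delta$:
$$\text{if }\ \Delta\vdash\neg\psi,\quad \Delta\nvdash\psi\quad\text{and}\quad\Delta,\varphi\vdash\psi,\quad\text{then }\ \Delta\vdash\neg\varphi.\tag{W}$$
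This is trivial if $\varphi=\psi$. Otherwise take facts $\Delta$ and assumptions $\varphi,\psi$, neither of which follows from $\Delta$. Every non-empty closed set contains $\psi$, so only $\emptyset$ survives $\emptyset$. If $\Delta\nvdash\neg\varphi$, then $\emptyset$ defends $\varphi$. A complete extension would then contain and attack $\psi$. This contradicts item 2 and proves (W).

Since $\neg p\nvdash p$, (W) gives
$$\neg p\vdash\neg(p\wedge q)\qquad\text{and}\qquad\neg q\vdash\neg(p\wedge q).\tag{1}$$
Suppose $q,\neg(p\wedge q)\vdash p\wedge q$. Substituting $\neg p$ for $q$ gives $\neg p,\neg(p\wedge\neg p)\vdash p$. With (1) this yields $\neg p\vdash p$, which is excluded.

So (W) applies with $\Delta=\{q,\neg(p\wedge q)\}$, $\varphi=p$ and $\psi=p\wedge q$. It gives $q,\neg(p\wedge q)\vdash\neg p$. By (1),
$$q,\neg q\vdash\neg p.\tag{2}$$
Now let $\Delta,\varphi\vdash\psi$, where we may assume that $\Delta$ is finite. If $\Delta,\neg\psi\nvdash\psi$, apply (W) to $\Delta\cup\{\neg\psi\}$. Otherwise apply (2). In both cases $\Delta,\neg\psi\vdash\neg\varphi$.

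(3 ⇒ 1) Let $(X,a,d)$ be a support step of an ABAF with facts $F$. Then $F,X,\neg d\vdash\neg a$. So every superset of $X$ that attacks $d$ also attacks $a$, and the ABAF is contrapositive. As $\emptyset$ is closed, Corollary 4.6 gives a least complete extension.

Finally, let $S$ be preferred and $s\in S$. Extend $S$ to a maximal set $M$ surviving $S$. By Lemma B.3, $M$ attacks all assumptions outside $M$. Item 3 gives $d,\neg d\vdash\neg s$ for every $d$. So if $M$ attacked itself, it would attack $s$, although $S$ defends $s$. Hence $M$ is stable. By maximality of $S$, we have $S=M$. ∎

## E Proof Details of Section 7

**Proof of Theorem 7.1.** Closures and attacks are computable in polynomial time.

(membership) A violation of (C1) or (C2) can be guessed and checked. This gives membership for item 1.

For item 2 we guess a prefixed point, as in [14]. By Corollary 4.6, the grounded extension is the least fixed point of $\Gamma$. By the Knaster–Tarski theorem, it omits $a$ iff some $P\subseteq\mathcal A$ has $a\notin P$ and $\Gamma(P)\subseteq P$. A certificate consists of $P$ and, for each $b\notin P$, a set that survives $P$ and attacks $b$.

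(hardness) Let $\Phi$ be a CNF formula with clauses $C_1,\dots,C_m$, where $m\ge1$. The assumptions are the literals over its variables and two further sentences $z$ and $q$. Contraries are fresh, and $c_1,\dots,c_m$ are ordinary sentences. Write $\ell'$ for the complement of the literal $\ell$, and take the rules
$$z\leftarrow\ell,\ell'\qquad \overline z\leftarrow{}\qquad \overline\ell\leftarrow\ell'\qquad c_j\leftarrow\ell\quad(\ell\in C_j).$$
Every support step has the form $(X,\ell,z)$ with $\ell'\in X$, so that $X$ attacks $\ell$. This base framework is therefore contrapositive.

For item 1, add $z\leftarrow q,c_1,\dots,c_m$. If $\Phi$ is unsatisfiable, this rule fires only on sets containing complementary literals. Closures and attacks are then unchanged. If a consistent set $X$ of literals satisfies $\Phi$, then $(X,q,z)$ violates (C1). So the framework is contrapositive iff $\Phi$ is unsatisfiable.

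For item 2, add $\overline q\leftarrow c_1,\dots,c_m$ to the base framework instead. It remains contrapositive, and $\emptyset$ is closed. The sets surviving $\emptyset$ are the consistent sets of literals, with or without $q$. Hence $\Gamma(\emptyset)=\{q\}$ if $\Phi$ is unsatisfiable, and $\Gamma(\emptyset)=\emptyset$ otherwise. So $q$ is in the grounded extension iff $\Phi$ is unsatisfiable.

(BAFs) The condition of Proposition 3.4 can be checked in polynomial time. In a BAF, a closed set $S$ defends $a$ iff it attacks $cl(b)$ for every attacker $b$ of $a$. So each step of the iteration in Corollary 4.6 takes polynomial time. The iteration stabilizes after at most $|\mathcal A|$ steps. ∎
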